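# Online Min-Sum Set Cover Without Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Min-Sum Set Cover, an algorithm keeps $n$ elements on a list and receives sets of at most $r$ elements. It pays for the position of the first element of each set and for every swap of neighboring elements. Both published algorithms whose competitive ratio against the dynamic optimum is independent of $n$ attach a counter, called a budget, to every element. We ask what ratio can be achieved without budgets.

We answer this question for *positional rules*: deterministic algorithms that see only the positions of the requested elements and advance only these elements. For every sufficiently large constant $r$, the best ratio against the dynamic optimum is $n^{1/3}$, up to a factor of $O(\log^{2/3} n)$. The best previous rule, Move-All-Equally, has ratio $\Theta(\sqrt n)$, and no lower bound growing with $n$ was known for the class. Against the static optimum, the best ratio is $2^{\Theta(\sqrt{\log n\cdot\log r})}$ for every $r\ge5$. This refutes the conjecture of Fotakis et al. (ICALP 2020) that the static ratio of Move-All-Equally depends only on $r$. In contrast, a randomized rule without budgets is $O(r^2)$-competitive.

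## 1 Introduction

A shop that displays its products as a list wants every customer to find something of interest near the top. The simplest way to adapt the list is to promote the products that the current customer likes and then forget the visit. When each customer likes a single product, this is enough: Move-To-Front stores nothing besides the list and has a constant competitive ratio [12].

The online Min-Sum Set Cover (MSSC) problem [6] models customers who would accept any of several products. In step $t$, an algorithm receives a set $R_t$ of at most $r$ elements and pays the position of the earliest of them. It may then reorder its list at unit cost per swap of neighbors. We study how much an algorithm loses in this setting by forgetting each visit.

### 1.1 Competitive ratio

An algorithm ALG is *$c$-competitive* if $\mathrm{ALG}(\mathcal I)\le c\cdot\mathrm{OPT}(\mathcal I)+\xi$ for all inputs $\mathcal I$, where $\xi$ may depend on $n$ and $r$. For randomized algorithms, we take the expected cost on an input fixed in advance.

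The *dynamic* optimum reorders its list at the same prices as ALG. The *static* optimum chooses one list for the whole input. The former costs at most $n^2$ more than the latter, so static lower bounds are also dynamic ones.

### 1.2 Previous and our results

Fotakis et al. [6] introduced Move-All-Equally (MAE), which advances all requested elements by the same distance until one of them reaches the front. Its dynamic ratio is $O(r^{3/2}\sqrt n)$ and, for $r\ge3$, is $\Omega(r\sqrt n)$.

Bienkowski and Mucha [2] removed the dependence on $n$. Their randomized $O(r^2)$-competitive algorithm LMA lets requested elements accumulate *budgets* and fetches an element when its budget covers the move. Basiak, Bienkowski and Tatarczuk [1] obtained the same ratio with a deterministic algorithm DLM, which also uses budgets.

To measure what budgets contribute, we consider all *positional rules*, defined in Section 1.5. This class contains MAE and all other deterministic memoryless algorithms examined in [6]. DLM falls outside it only because of its budgets. To our knowledge, the best dynamic ratio in this class has not been studied before.

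In Section 2, we give a positional rule BOOST with ratio $O(r^{4/3}n^{1/3})$, and an $O(r^2)$-competitive randomized rule COIN. In Section 5, we prove that every positional rule has ratio $\Omega(n^{1/3}/\log^{2/3}n)$ once $r$ exceeds an absolute constant. Thus, either budgets or coins give a ratio independent of $n$, while giving up both costs a polynomial factor.

Our starting point is the lower bound for MAE [6], where useless requested elements push useful ones toward the list end. An arbitrary rule may try to prevent this by advancing requested elements at very different speeds. In Section 3, we show that of any two disjoint regions of the list, one is always slow enough to pay for pushing elements in the other.

### 1.3 Related work: static optimality

The best deterministic static ratio is $\Theta(r)$ for $r\le n/2$ [6], and DLM attains it in polynomial time [1]. For MAE, Fotakis et al. [6] proved the bounds $\Omega(r^2)$ and $2^{O(\sqrt{\log n\log r})}$. They conjectured that its ratio is a function of $r$ alone, and they expected it to be the best memoryless algorithm.

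In Section 4, we prove a lower bound of $2^{\Omega(\sqrt{\log n\log r})}$ for all positional rules and all $r\ge5$. Hence the conjecture is false, but MAE is optimal among positional rules up to the constant in the exponent.

| | | budgets | dynamic OPT | static OPT |
|---|---|---|---|---|
| BOOST (Theorem 2) | det | no | $O(r^{4/3}n^{1/3})$ | $^*O(r^{4/3}n^{1/3})$ |
| COIN (Theorem 3) | rand | no | $O(r^2)$ | $^*O(r^2)$ |
| Any positional rule (Theorems 16, 12) | det | no | $\Omega(n^{1/3}/\log^{2/3}n)$ | $2^{\Omega(\sqrt{\log n\log r})}$ |
| MAE [6] | det | no | $O(r^{3/2}\sqrt n)$ | $2^{O(\sqrt{\log n\log r})}$ |
| LMA [2] | rand | yes | $O(r^2)$ | $^*O(r^2)$ |
| DLM [1] | det | yes | $O(r^2)$ | $O(r)$ |

**Table 1:** New and earlier bounds. The dynamic lower bound needs $r>2^{14}$, and the static one needs $r\ge5$. Starred entries follow from the dynamic bounds.

### 1.4 Other related work

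Rules that permute a list according to the accessed position go back to Rivest [11]. Raghavan and Snir [10] studied randomization as a substitute for memory, and COIN follows their idea of replacing a counter by a biased coin. Memoryless algorithms have also been studied for the generalized $k$-server problem [3].

Offline, static MSSC has a $4$-approximation, which is best possible unless P = NP [5]. The dynamic optimum can be approximated within $O(\log^2n)$ and within $O(r^2)$ [7].

### 1.5 Problem definition and notation

A list is a bijection $\pi$ from the elements to the positions $1,\dots,n$. An input consists of an initial list and a sequence of nonempty requests of size at most $r\le n$. An element $y$ *overtakes* $z$ in a step if $y$ is behind $z$ before the step and ahead of $z$ after it. The cost of a step is the *access cost* $\min_{y\in R_t}\pi(y)$ plus the number of overtakings.

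A *positional rule* specifies a permutation $\sigma_P$ of the positions for each set $P$ of at most $r$ positions. When the request occupies the positions $P$, the element on position $a$ goes to position $\sigma_P(a)$. We require that **only requested elements overtake**. Apart from this, the permutations $\sigma_P$ are arbitrary and may depend on $n$ and $r$.

Intervals such as $(a,b]$ consist of integers, and logarithms are binary. A *block* is a set of elements on consecutive positions. It is *shifted by $m$* if the position of each of its elements grows by $m$.

## 2 Two Algorithms Without Budgets

We compare both algorithms to the following offline solution; see also [2, 7].

**Lemma 1** ([1, Lemma 11]). *For every input, there is an offline algorithm OFF that in each step moves one requested element to the front, does no other reordering, and pays at most four times the dynamic optimum.*

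In a given step, let $d$ be the access cost of the online algorithm. Let $y$ be the element moved by OFF, and let $k=\pi^*(y)$ be its position on the list $\pi^*$ of OFF before the move. Then OFF pays at least $k$. We let the online algorithm move first and OFF second.

### 2.1 Deterministic rule

Let
$$k_1=\lceil (rn)^{1/3}\rceil,\qquad k_2=\lceil (n^2/r)^{1/3}\rceil,\qquad h=8rk_1,\qquad H=8rk_2 .$$

> **Algorithm BOOST.** Let $d=p_1<\dots<p_q$ be the requested positions. If $d\le h$, do nothing. Otherwise, for every $j$, move the element on position $p_j$ to position $\max\{j,\;p_j-d-H\}$. The remaining elements keep their order.

**Theorem 2.** *BOOST is a positional rule and is $O(r^{4/3}n^{1/3})$-competitive against the dynamic optimum.*

*Proof.* The new positions increase with $j$ and do not exceed the old ones, so the rule is positional. If $r^2>n$, then $h\ge n$, so BOOST never moves and is $h$-competitive. We may therefore assume $r^2\le n$, which gives $k_1\le k_2$.

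Let $T_j$ consist of the first $k_j$ elements of $\pi^*$. We use a weighted sum of positions as the potential, as in [6], but truncate one of its parts:
$$\Phi=\sum_{z\in T_2}\pi(z)+\frac Hh\sum_{z\in T_1}\min\{\pi(z),h\}.$$
Let $\mu=H/k_1+n/k_2$. If $d\le h$, then BOOST pays at most $h$ and does not change $\Phi$. Otherwise it pays at most $2r(d+H)$, and we claim that its move satisfies
$$d+H+4\,\Delta\Phi\le3\mu k. \tag{1}$$
No position grows by more than $r$, so the growing terms add at most $rk_2+(H/h)rk_1=H/4$ to $\Phi$. There are three cases.

- **$d\ge H$ and $k\le k_2$.** Element $y\in T_2$ advances by at least $d-r\ge7d/8$. Thus $\Delta\Phi\le-5d/8$, and the left side of (1) is negative.
- **$d<H$ and $k\le k_1$.** Element $y\in T_1\subseteq T_2$ either advances by $d+H$, or goes from a position greater than $h$ to a position at most $r$. Either way, its terms drop by at least $7H/8$. Thus $\Delta\Phi\le-5H/8$, and the left side is again negative.
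- **Otherwise**, either $k>k_2$, or $d<H$ and $k>k_1$. The left side is then at most $d+2H\le3\mu k$.

When OFF moves, only $y$ can enter $T_1$ or $T_2$. Entering $T_1$ requires $k>k_1$ and adds at most $H$. Entering $T_2$ requires $k>k_2$ and adds at most $n$. Hence this move raises $\Phi$ by at most $\mu k$.

Over the whole step, the cost of BOOST plus $8r\,\Delta\Phi$ is at most $(h+14r\mu)k=O(r^{4/3}n^{1/3})\cdot k$. As $\Phi$ is nonnegative and bounded, summing over all steps and applying Lemma 1 completes the proof. ∎

### 2.2 Randomized rule

> **Algorithm COIN.** Process the requested elements from front to back. Move the first one to the list front. Move each further one, on position $p$, to the list front with probability $d/(rp)$.

**Theorem 3.** *COIN is $O(r^2)$-competitive against the dynamic optimum.*

*Proof.* We use a simplified form of the potentials of [1, 2]. Let $\beta=10r$ and
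$$\Phi=\beta\sum_z\max\{0,\pi(z)-\beta\pi^*(z)\}.$$
Moving an element from position $p$ to the front costs less than $p$. It raises the term of $z$ by at most $\beta$, and only if $\beta\pi^*(z)<p$. These increases therefore total at most $p$. The expected sum of $p$ over the moved elements is at most $2d$. So the cost of COIN and all increases of terms total at most $5d$ in expectation.

If $2\beta k\ge d$, this is at most $10\beta k$. Otherwise, the term of $y$ is at least $\beta\pi(y)/2$. The position of $y$ is unchanged until its turn, and then its term drops to zero with probability at least $d/(r\pi(y))$. The expected drop is at least $\beta d/(2r)=5d$.

Finally, the move of OFF raises only the term of $y$, by at most $\beta^2k$. The expected amortized cost of a step is thus at most $(10\beta+\beta^2)k$, and Lemma 1 gives the claim. ∎

## 3 Races

In this section, we build the tool used in both lower bounds. Fix integers $s\ge2$ and $\rho\ge2$ with $2s+1\le r$. Let ALG be a positional rule that is $\rho$-competitive against the static optimum. The definition of competitiveness implies the following.

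> **(∗)** No infinite request sequence can be cut into nonempty finite pieces so that, on every piece, the same fixed list pays at most $3/(4\rho)$ times the cost of ALG.

### 3.1 Forcing short moves

**Observation 4.** *If $y$ overtakes $z$ in a step of cost at most $D$, then they were at most $D$ positions apart.*

*Proof.* Every element between them overtakes $z$ or is overtaken by $y$. ∎

**Lemma 5.** *Let $d\le n$ and $D=2\rho d$. There is a position $i\in[d,D]$ such that ALG pays at most $D$ for every request containing the element on position $i$.*

*Proof.* Suppose that every position $i\ge d$ belongs to a request of cost greater than $D$. Fix a set of $d$ elements. The last of them is always on a position at least $d$, so we can forever issue requests that contain one of them and cost more than $2\rho d$. A list starting with these elements pays at most $d$ per request, contradicting (∗). So some $i\ge d$ has the required property, and the singleton request shows that $i\le D$. ∎

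Fix a *scale* $d\ge2\rho$, together with $D$ and $i$ from Lemma 5. Let $P$ be a set of at most $r-1$ positions, all greater than $2D$. To *probe* $P$ is to request the elements on positions $P\cup\{i\}$.

A probe costs ALG between $d$ and $D$. The element on position $i$ disturbs only the first $D$ positions, which we ignore from now on.

A *race* starts with at most $r-1$ elements, called *runners*. Each has a finish line $x\ge2D$ ahead of it. We repeatedly probe the current positions of all active runners. A runner becomes permanently inactive once its position is at most its finish line. Since ALG is positional, the course of a race depends only on the starting positions and finish lines.

**Observation 6.** *Every race ends. Probing a single position $a$ moves its element to a position $f(a)\in[a-D,a)$.*

*Proof.* In an endless race, some runner belongs to every request. A list starting with it pays $1$ per request while ALG pays at least $2\rho$, contradicting (∗). In a single-position probe, the element is not overtaken and advances by at most $D$. If $f(a)=a$, we would obtain an endless race. ∎

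An element *walks* when we repeatedly probe only its position. It *walks to $x$* if we stop once its position is at most $x$. It then ends in $(x-D,x]$. A walk shifts by one each block that the walking element passes.

### 3.2 Windows and sponsors

Let $K=sD$ and fix an integer $\lambda\ge1$. For an integer $v\ge2$, *window $v$* has

- the *finish line* $vK$,
- the *core* $(vK,(v+\lambda+2)K]$,
- the *entrance* $((v+\lambda+2)K,(v+\lambda+3)K]$, and
- the *span* $((v-1)K,(v+\lambda+3)K]$.

We use only windows whose spans fit in the list. A block *sits at* $v$ if its first position lies in $(vK,(v+1)K]$. A block of $\lambda K$ elements that sits at $v$ lies in the core, and stays there when shifted by at most $K+1$.

The last $D$ positions of the entrance are the *entry positions*. The *team* of an entry position $a$ is
$$T(a)=\{a,f(a),\dots,f^{s-1}(a)\}.$$
It consists of $s$ distinct positions of the entrance. An element on position $a$ can walk to any of them.

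Let $u$ and $v$ be windows with disjoint spans, and let $a$ and $b$ be entry positions of $u$ and $v$, respectively. In *race $(a,b)$*, the elements on $T(a)$ run to the finish line of $u$, and those on $T(b)$ run to the finish line of $v$.

We say that $u$ *sponsors* $v$ if for every $a$ there is a $b$ such that a runner from $T(a)$ takes part in the last probe of race $(a,b)$.

**Lemma 7.** *Of any two windows with disjoint spans, at least one sponsors the other.*

*Proof.* Suppose not. Let the entry position $a$ witness that $u$ does not sponsor $v$, and let $b$ witness that $v$ does not sponsor $u$. Then no runner of either team takes part in the last probe of race $(a,b)$, which is impossible. ∎

### 3.3 Operation CROSS

**Lemma 8.** *Assume that $u$ sponsors $v$ or that $u=v$. Let $z$ be an element behind the span of $u$. There is a sequence of probes, denoted $\mathrm{CROSS}(z,u,v)$, that consists of a walk of $z$ into the entrance of $u$ followed by a race, and has these properties.*

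1. *Every probe contains $z$.*
2. *The probed positions depend only on $u$, $v$ and the initial position of $z$.*
3. *The race only rearranges elements within the span of $u$ and within the span of $v$.*
4. *The race shifts by exactly $s$ every block that lies in the core of $v$ when the race starts.*

*Proof.* Walk $z$ to $(u+\lambda+3)K$. It arrives at an entry position $a$. If $u\ne v$, choose $b$ as in the definition of sponsoring and consider race $(a,b)$. If $u=v$, consider the race of $T(a)$ alone.

In both cases, there is a position of $T(a)$ whose runner takes part in the last probe, and hence in all probes. Walk $z$ to this position and then start the race. This gives properties 1 and 2.

An active runner is behind its finish line and overtakes only elements within distance $D\le K$. This gives property 3.

The elements of a block in the core of $v$ are not requested, so they never overtake and remain behind the finish line. Each of the $s$ runners of $v$ starts behind them and ends ahead of them. No other element changes its order relative to them, which gives property 4. ∎

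The constructions below use only the first half of the list. They therefore also apply when all requests must have exactly $r\le n/4$ elements, as in [6]. It suffices to pad each probe, and the singleton in Lemma 5, with the last positions of the list. By Observation 4, the padding disturbs only the last $r+D$ positions.

## 4 Lower Bound Against the Static Optimum

We call the elements that the offline solution keeps near its front *pebbles*. Probes containing a pebble are cheap for the offline solution, but they advance the pebble on the list of ALG. To continue, we must push it back.

We arrange pebbles in levels, so that advancing the pebbles of one level pushes back those of the next. Each level gains a factor of $\Omega(s)$, and the offline solution pays a significant price only for pushing back the first level.

### 4.1 Parameters

Let $\gamma=\lfloor\log n\rfloor+1$ and assume that $\rho\ge\max\{s,\gamma\}$. Let $J=1+\lceil16\log\rho/\log s\rceil$. We will derive a contradiction from the assumption $n\ge\rho^{24J}$.

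Set $d_0=2\rho$, $D_0=4\rho^2$ and $k_1=1$. For $j=1,\dots,J$, set
$$d_j=2\rho(D_0+1+2\gamma k_j),\qquad D_j=2\rho d_j,\qquad K_j=sD_j,\qquad k_{j+1}=21K_j .$$

**Fact 9.** *We have $K_j\ge sk_j$, $K_{j+1}\ge42K_j$, and $n\ge200J\gamma K_J$.*

*Proof.* The first two relations are immediate. Moreover, $k_{j+1}\le504\rho^5k_j\le\rho^{14}k_j$, so $K_J\le\rho^{14J}$. Finally, $200J\gamma\le\rho^{J+9}\le\rho^{10J}$. ∎

Windows and probes of *level $j$* use scale $d_j$ and $\lambda=21$. The span of such a window $v$ is $((v-1)K_j,(v+24)K_j]$. Its *territory* is the larger interval $((v-4)K_j,(v+26)K_j]$.

### 4.2 Choosing stations

**Lemma 10.** *One can choose at most $\gamma$ windows of each level, called stations, so that:*

1. *the territories of all stations are pairwise disjoint and lie in $(n/4,n/2]$;*
2. *for $j\ge2$, every window of level $j-1$ whose territory lies in that of a level-$j$ station is sponsored by a station of level $j-1$;*
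3. *there is a station of level $J$.*

*Proof.* We process the levels in increasing order, using the greedy construction of dominating sets in tournaments [4]. A window is a *candidate* if its territory lies in $(n/4,n/2]$ and avoids the territories of all stations of lower levels.

Say that $u$ *removes* $v$ if $u$ sponsors $v$ or their territories intersect. By Lemma 7, every nonempty set of candidates of one level has a member that removes more than half of the set. Make this member a station, delete the candidates it removes, and repeat. This ends after at most $\gamma$ choices and ensures property 1.

A window as in property 2 is a candidate, and its territory meets no territory of a station of its own level. It must therefore have been deleted because a station sponsors it.

At least $n/(4K_J)-31\ge50J\gamma-31$ territories of level $J$ lie in $(n/4,n/2]$. A territory of a lower level has length at most $K_J$, so it meets at most $31$ of them. There are at most $(J-1)\gamma$ lower stations, so level $J$ has a candidate. ∎

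Each station $u$ of level $j$ owns $k_j$ pebbles. It is *ready* if they form a block whose first position lies in $((u+24)K_j,(u+25)K_j]$, just behind its span. We choose the pebbles on the initial list so that all stations are ready.

Let $p_0=\lfloor n/4\rfloor$. The elements on positions $[p_0-D_0,p_0]$ form the *pool*. By Fact 9, these positions are greater than $2D_J$.

### 4.3 Analysis of operation FIRE

> **Routine FIRE$(u,v)$**, where $u$ is a ready station of level $j$ that sponsors $v$ or equals $v$.
>
> 1. Repeat $k_j$ times: let $z$ be the last pebble of $u$ on the list, execute $\mathrm{CROSS}(z,u,v)$, and walk $z$ to $(u-2)K_j$.
> 2. While $u$ is not ready, let $a$ be the position of its first pebble.
>    - If $j=1$, probe $\{p_0,a+1\}$ at scale $d_0$.
>    - If $j>1$, let $v'$ be the window of level $j-1$ at which the pebbles of $u$ sit. Execute $\mathrm{FIRE}(u',v')$ for a station $u'$ that sponsors $v'$.

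**Lemma 11.** *Suppose that all stations of levels at most $j$ are ready. If $v\neq u$, suppose also that the territory of $v$ lies in that of a station of level $j+1$, whose pebbles form a block $B$ sitting at $v$. Then $\mathrm{FIRE}(u,v)$ is well defined and terminates, and:*

1. *afterwards, all stations of levels at most $j$ are ready, and the pool occupies the same set of positions;*
2. *if $v\ne u$, block $B$ is shifted by exactly $sk_j$, and in any case no other pebble of a level above $j$ moves;*
3. *it makes at most $\frac43s^{-(j-1)/2}k_jk_{j+1}$ probes at scale $d_0$.*

*Proof.* We use induction on $j$ and write $K=K_j$.

*Line 1.* Block $B$, if present, has $21K$ elements, and $sk_j\le K$. Hence it stays in the core of $v$, and Lemma 8 shows that it is shifted by $sk_j$ in total. Pebbles of other stations lie outside the affected positions.

Each pebble $z$ first overtakes the pebbles of $u$ that are still waiting, and so shifts them by one. Thus all $k_j$ pebbles start from the same position. By Lemma 8, they follow the same course and end on the same position $e\in((u-3)K,(u-2)K]$.

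Each arrival shifts the earlier arrivals by one. As $k_j\le K$, the earlier arrivals stay ahead of the span of $u$, where the races do not affect them. So after Line 1, the pebbles of $u$ form a block starting at $e$.

*Line 2 for $j=1$.* The element on position $a+1$ is not overtaken. It cannot stay in place, since repeating the same probe forever would then contradict (∗). So it overtakes the single pebble of $u$ and shifts it by one. By Observation 4, the probe otherwise affects only the territory of $u$ and the order within the pool.

*Line 2 for $j>1$.* While the loop runs, $a\in((u-3)K,(u+24)K]$. The territory of $v'$ lies in $(a-5K_{j-1},a+26K_{j-1}]$, and hence in the territory of $u$ by Fact 9. So $u'$ exists by Lemma 10. By induction, the call shifts the pebbles of $u$ by $sk_{j-1}\le K$.

In both cases, the loop ends with $u$ ready, after a total shift of at most $28K=\frac43k_{j+1}$. This proves properties 1 and 2, and also property 3 for $j=1$. For $j>1$, the number of probes at scale $d_0$ is at most
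$$\frac{4k_{j+1}}{3sk_{j-1}}\cdot\frac43s^{-(j-2)/2}k_{j-1}k_j\;\le\;\frac43s^{-(j-1)/2}k_jk_{j+1},$$
because $4/3\le\sqrt s$. ∎

### 4.4 Competitiveness

**Theorem 12.** *For all sufficiently large $n$ and all $5\le r\le n$, every positional rule has competitive ratio $2^{\Omega(\sqrt{\log n\cdot\log r})}$ against the static optimum.*

*Proof.* Under the assumptions of Section 4.1, repeat $\mathrm{FIRE}(u,u)$ forever for a station $u$ of level $J$. Consider the fixed list that starts with the pool, followed by the pebbles in the order of their levels.

Let $A$ be the cost of ALG in one repetition. Each of the $k_J$ pebbles of $u$ advances by more than $21K_J$, so $A\ge k_Jk_{J+1}$.

A probe at scale $d_j$ with $j\ge1$ contains a pebble of level $j$. It costs the fixed list at most $D_0+1+2\gamma k_j=d_j/(2\rho)$, and it costs ALG at least $d_j$. These probes therefore cost the fixed list at most $A/(2\rho)$.

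A probe at scale $d_0$ contains an element of the pool. By Lemma 11 and the choice of $J$, these probes cost the fixed list at most
$$(4\rho^2+1)\cdot\tfrac43\rho^{-8}A\le A/(4\rho).$$
This contradicts (∗).

Hence $n<\rho^{24J}$. Since $\rho\ge s$, we have $J\le18\log\rho/\log s$, and so
$$\log\rho>\sqrt{\log n\cdot\log s/432}. \tag{2}$$

Now let $\rho^*$ be the competitive ratio of ALG, which we may assume is finite. Take $s=\min\{\lfloor(r-1)/2\rfloor,\lfloor n^{1/432}\rfloor\}$ and $\rho=\max\{\lfloor\rho^*\rfloor+1,s,\gamma\}$. For large $n$, neither $\log s$ nor $\log\gamma$ exceeds the right side of (2). Thus $\rho=\lfloor\rho^*\rfloor+1$. The theorem follows since $\log s=\Omega(\log r)$. ∎

## 5 Lower Bound Against the Dynamic Optimum

A dynamic offline solution can move a pebble to its front and then pay $1$ per probe while that pebble travels through the list of ALG. A single scale therefore suffices. Half of the pebbles travel forward, one at a time, and push the other half back. Then the halves exchange roles.

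The difficulty is that some windows have few sponsors, so a block crosses them slowly. We compensate by pushing $O(\log^2n)$ blocks at once, and we use random delays [8] to keep them from competing for the same sponsors.

### 5.1 Parameters and stages

Let $s=2^{13}$ and $r>2s$, and let $n$ be sufficiently large. Let $\Gamma$ and $G$ be the smallest powers of two with $\Gamma\ge96\log n$ and $G\ge\Gamma\log n$.

We use scale $d=2\rho$, so that $D=4\rho^2$ and $K=sD$. We take $\rho$ to be the largest power of two with
$$3000\,\rho GK\le n. \tag{3}$$
Then $\rho=\Theta((n/\log^2n)^{1/3})$. The number $W=\lfloor n/(4K)\rfloor$ satisfies $11G\le W\le D$.

Suppose that ALG is $\rho$-competitive against the dynamic optimum, and hence also against the static one. We set $\lambda=1$. Windows $u$ and $v$ then have disjoint spans exactly when $|u-v|\ge5$.

There are $GK$ pebbles, half of them *fresh* and half *spent*. The list is *arranged at $a$* if:

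- all fresh pebbles are on positions greater than $(a+W+4)K$, and
- all spent pebbles lie in blocks $B_1,\dots,B_G$, where $B_j$ occupies $(w_jK,(w_j+1)K]$ for $w_j=a+10(G+1-j)$.

A *stage* starts from a list arranged at some $a\ge11G$. Its *track* consists of the windows $a+1,\dots,a+W$. The stage has $GK/2$ *trips*, one for each fresh pebble. The trip of $z$ is a sequence of probes, all containing $z$, that brings $z$ to a position at most $aK$.

### 5.2 Timetable

For a track window $v$, let $\deg(v)$ be the number of track windows that sponsor it. Call $v$ *poor* if $\deg(v)<32G$, and set $\tau_v=D$ in this case.

Any other track window is *rich*. It belongs to *class $c$* if $2^c\le\deg(v)<2^{c+1}$, so that $2^c\ge32G$. Its *quota* is $q_v=2^c/\Gamma$, and we set $\tau_v=D/q_v$. Both are positive integers, since all numbers involved are powers of two and $\Gamma\le2^c\le W\le D$.

Each block $B_j$ gets a release time $t_j\in(jK/4-K/8,\,jK/4]$. Its *target* is window $a+1$ during the $\tau_{a+1}$ trips following trip $t_j$, then window $a+2$ during the next $\tau_{a+2}$ trips, and so on. Its last target is window $a+W-10j$. Before and after this period, it has no target.

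**Lemma 13.** *All targets expire by the end of the stage. The release times can be chosen so that, in every trip, at most $\Gamma/32$ blocks have targets in any one class.*

*Proof.* Let $X$ be the set of track windows with $\deg(v)<y$. It contains at least $|X|(|X|-9)/2$ pairs with disjoint spans. By Lemma 7, each pair contributes to the degree of one of its members. Hence $|X|<2y+9$.

It follows that there are fewer than $64G+9$ poor windows, and at most $5\cdot2^c$ windows of class $c$. The values $\tau_v$ in one class thus sum to at most $5\Gamma D$. There are at most $\log n$ classes, so
$$\sum_v\tau_v\le(64G+9)D+5\Gamma D\log n\le GK/4.$$
Since $t_j\le GK/4$, the first claim follows.

Choose the release times independently and uniformly from their ranges. Fix a trip $t$ and a class $c$. Block $B_j$ can have a target in class $c$ during trip $t$ only if $t-t_j$ belongs to a set of at most $5\Gamma D$ integers, which is the same for all $j$. The ranges of the release times are disjoint and have size $K/8$. So the expected number $Y$ of such blocks is at most $40\Gamma/s$.

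We use the Chernoff bound $\Pr[Y\ge b]\le2^{-b}$, valid for a sum of independent indicators and $b\ge6\,\mathbf E[Y]$ [9, Theorem 4.4]. For $b=\Gamma/32$, it gives probability at most $n^{-3}$. A union bound over at most $n\log n$ pairs $(t,c)$ completes the proof. ∎

We fix such release times. A block is *served* in a trip if it sits at its target when the trip starts.

### 5.3 Constructing a trip

We say that the blocks are *separated* if the first positions of consecutive blocks differ by at least $5K$.

**Lemma 14.** *Suppose that the blocks are separated. Then every fresh pebble $z$ that has not yet traveled has a trip that shifts each unserved block by exactly $1$, and each block served at a window $v$ by at least $K/\tau_v$ and at most $K+1$. The trip can end with a walk to any chosen $x\in[2D,aK]$, and all its races take place in the spans of track windows.*

*Proof.* The *home* of a block is the span of the window at which it sits when the trip starts. The homes are pairwise disjoint.

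For each block served at a rich window $v$, we select $q_v$ track windows that sponsor $v$. We want all selected spans to be disjoint from each other and from all homes. Select them greedily, in increasing order of classes.

Consider a selection for class $c$. The homes exclude at most $9G\le\frac9{32}2^c$ windows. By Lemma 13, earlier selections exclude at most
$$9\sum_{c'\le c}\frac{\Gamma}{32}\cdot\frac{2^{c'}}{\Gamma}\le\frac{18}{32}\,2^c$$
windows. As $\deg(v)\ge2^c$, a sponsor is still available.

The trip consists of $\mathrm{CROSS}(z,u,v)$ for each sponsor $u$ selected for $v$, and $\mathrm{CROSS}(z,v,v)$ for each poor window $v$ at which a block is served. The crossed windows have disjoint spans, so $z$ can cross them from back to front. Afterwards, $z$ walks to $x$.

Pebble $z$ starts behind all blocks and ends ahead of them. By Lemma 8, an unserved block is shifted by $1$. A block served at a poor window $v$ is shifted by $s=K/\tau_v$, as $z$ is one of the $s$ runners that pass it. A block served at a rich window $v$ is shifted by $1+sq_v=1+K/\tau_v$.

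These uses of Lemma 8 are valid throughout the trip. No block is shifted by more than $K+1$, so each stays in the core of its home. When a race starts, $z$ is in an entrance disjoint from all these cores, so it does not split a block. ∎

### 5.4 Completing a stage

**Lemma 15.** *If the list is arranged at $a\ge11G$, there is a stage after which it is arranged at $a-11G$, with fresh and spent pebbles exchanged.*

*Proof.* We apply Lemma 14 in every trip and maintain two invariants.

The first is that a block with target $v$ sits at a window $v$ or later, and that it sits at a window $v+1$ or later once this target expires. Blocks start behind window $a+1$ and never move forward. If a block still sat at $v$ after its $\tau_v$ trips with this target, it would have been served in all of them. It would then have been shifted by at least $K$, which is impossible.

The second is that the blocks stay separated. Initially, their distances are $10K$. If $B_{j+1}$ is not served, it is shifted by $1$ and $B_j$ by at least $1$, so their distance does not shrink.

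Suppose now that $B_{j+1}$ is served at $v$. We have $t_{j+1}-t_j\ge K/8\ge10D$, and each target lasts at most $D$ trips. Also, $v+10$ does not exceed the last target of $B_j$. So $B_j$ has already received target $v+10$. By the first invariant, the distance is at least $9K$ before the trip, and hence at least $5K$ after it.

At the end of the stage, Lemma 13 and the first invariant place all blocks behind position $(a+W-10G+1)K$. This is at least $(a-11G+W+4)K$, so the spent pebbles qualify as fresh in the new arrangement.

It remains to choose where the trips end. The new arrangement requires blocks on $G$ intervals $(wK,(w+1)K]$, all ahead of the track spans. We fill these intervals from front to back, each with $K/2$ consecutive trips that end with a walk to $wK+D$.

Each such pebble lands in $(wK,wK+D]$. It is then shifted fewer than $K/2$ times by pebbles sent to the same interval, and subsequent trips end behind it. As $D+K/2\le K$, it remains in its interval. ∎

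### 5.5 Competitiveness

**Theorem 16.** *For $r>2^{14}$, every positional rule has competitive ratio $\Omega(n^{1/3}/\log^{2/3}n)$ against the dynamic optimum.*

*Proof.* We show that ALG is not $\rho$-competitive for the $\rho$ defined by (3). The input consists of arbitrarily many phases.

At the start of a phase, we choose new pebbles so that the current list is arranged at $a=704\rho G$. By (3), they fit in the first half of the list. We then run $64\rho$ stages using Lemma 15.

Let $A$ be the cost of ALG in a phase. Each of the $32\rho GK$ trips advances a pebble by at least $(W+4)K\ge n/4$. Thus ALG pays at least $n/4$ per trip, and $A\ge8\rho GKn$. An offline algorithm can serve the phase as follows.

- Before the phase, it moves all pebbles to its first $GK$ positions. This costs at most $GKn\le A/(8\rho)$.
- Before each trip, it moves the traveling pebble to the front. By (3), this costs at most $GK\le(n/4)/(8\rho)$ per trip, and at most $A/(8\rho)$ in total.
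- It pays $1$ for each probe, while ALG pays at least $2\rho$. This totals at most $A/(2\rho)$.

Each reordering is done at the end of the preceding step. For the first phase, we prepend one arbitrary request, which affects only the additive constant. The offline cost of each phase is at most $3A/(4\rho)$, contradicting $\rho$-competitiveness. ∎

## 6 Conclusions

We determined how well online Min-Sum Set Cover can be solved by positional rules. For large constant $r$, the optimal dynamic ratio is $n^{1/3}$ up to a factor of $O(\log^{2/3}n)$. For $r\ge5$, the optimal static ratio is $2^{\Theta(\sqrt{\log n\log r})}$. Adding either budgets or randomization removes the dependence on $n$.

We did not optimize the threshold on $r$ in Theorem 16, and our lower bounds say nothing about $r\le4$. They also do not cover algorithms that read the names of elements or let unrequested elements overtake. Finally, it would be interesting to know how many bits of budget per element a deterministic algorithm needs for a ratio independent of $n$.
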